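# The Hamiltonian p-median Problem: Short Proofs of Two Facet Results

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hamiltonian $p$-median polytope is the convex hull of the incidence vectors of the partitions of the complete graph on $n$ vertices into $p$ cycles. Barbato and Gouveia proved that, for $p\ge 3$ and $n\ge 3p+3$, the inequality $x(C)\le |C|-2$ defines a facet of this polytope whenever $C$ is an odd cycle of length $n-3p+4$. We give a short, self-contained proof based on three comparisons between solutions. It does not use the dimension of the polytope, and it applies to every $p\ge 2$ and $n\ge 3p+1$, whatever the parity of $|C|$. The same approach shortens the proof of their second facet result, on cut constraints in the case $n=3p+1$.

**Keywords:** Hamiltonian $p$-median problem; polyhedral combinatorics; facet; quasi-Hamiltonian cycle inequality

## 1 Introduction

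The *Hamiltonian $p$-median problem* (HpMP) asks for a cheapest way to cover the vertices of an edge-weighted complete graph with exactly $p$ vertex-disjoint cycles. We consider the undirected version, in which each cycle has at least three vertices. The case $p=1$ is the symmetric traveling salesman problem (STSP).

For $p\ge2$, a formulation must also exclude 2-factors with too few cycles. To this end, Barbato and Gouveia [1] introduced the *quasi-Hamiltonian cycle* (QHC) inequalities. Their main polyhedral result [1, Proposition 3] concerns the shortest cycles in this family, which have length $n-3p+4$, where $n$ is the number of vertices. It states that the corresponding inequalities define facets if $p\ge3$, $n\ge3p+3$ and the length is odd.

**Motivation and contributions.** The proof in [1] builds an affine basis of the face. It arranges the chords of the cycle into "chord-paths" and certifies independence through alternating sums along them. The last points of the basis are chosen according to the length of the cycle modulo 4. The proof also invokes a dimension formula from [6], both for the polytope itself and for a smaller one.

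We avoid all of these ingredients. Deleting two edges of the cycle leaves two paths, and we close these paths into cycles in two different ways. A single comparison of the two closings handles all the chords and all the edges disjoint from the cycle. This proves the result for all $p\ge2$ and $n\ge3p+1$, with no parity assumption (Proposition 2).

We then apply the approach to the other facet result of [1]. It concerns the cuts whose shores have cardinality $2$ modulo $3$, when $n=3p+1$ (Proposition 4).

**Outline.** Section 2 discusses earlier work, and Section 3 fixes the notation and proves two standard facts. Section 4 contains the proof for the QHC inequalities. Section 5 treats the cut constraints.

## 2 Literature Review

Branco and Coelho [2] introduced the HpMP, and Glaab and Pott [4] studied a polytope associated with its directed version. Hupp and Liers [6] considered the undirected polytope in the edge variables and showed that certain 2-matching inequalities define facets of it. Gollowitzer et al. [5] compared several formulations and used inequalities supported on covers by fewer than $p$ cycles.

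The closest work is [1], and all our references to it are to the preprint version. Both families of inequalities below, and their validity, come from that paper. We know of no other proof of its two facet results.

Our proofs use the classical indirect method, in which one determines all equations that hold on a face. We begin by exchanging two edges of a cut and using the degree constraints to cancel the coefficients on that cut. This device appears in the proof for the STSP cut constraints in [3, pp. 300–301], and [1, Appendix D] adapts it to cut constraints for the HpMP.

Special cases of our solutions $H_1$ and $H_2$ also occur in the basis of [1, Appendix C]. What we add is the comparison of $H_1$ with $H_2$ in Step 2 of Proposition 2, which replaces the analysis of the chords. In Proposition 4, a similar comparison replaces a linear system on 5-cycles.

## 3 The Polytope and Two Standard Facts

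Let $G=(V,E)$ be the complete graph on $n\ge3p$ vertices. We identify paths and cycles with their edge sets. A *solution* is a union of $p$ vertex-disjoint cycles covering $V$, and $\mathcal X_p^n\subseteq\mathbb R^E$ is the convex hull of the incidence vectors of the solutions.

For $F\subseteq E$, let $\chi^F$ be its incidence vector. For $a\in\mathbb R^E$, we call $a(F)=\sum_{e\in F}a_e$ the *weight* of $F$. For $S\subseteq V$, the set $E(S)$ consists of the edges with both ends in $S$, and $\delta(S)$ of those with exactly one. Every solution satisfies the degree constraints

$$x(\delta(v))=2\qquad\forall v\in V. \tag{1}$$

A *degree vector* is a linear combination $\sum_{v\in V}\pi_v\chi^{\delta(v)}$, so its entry on the edge $uv$ is $\pi_u+\pi_v$. By (1), a degree vector gives the same weight to all solutions.

A solution is *tight* for an inequality if it satisfies it with equality.

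**Lemma 1.** *Let $cx\le c_0$ be valid for $\mathcal X_p^n$, and suppose that some solution is tight and some solution is not. Suppose also that every $a\in\mathbb R^E$ giving the same weight to all tight solutions is the sum of a degree vector and a multiple of $c$. Then the inequality defines a facet of $\mathcal X_p^n$.*

*Proof.* Let $\mathcal F$ be the face defined by the inequality, and let $D\supseteq\mathcal X_p^n$ be the affine space defined by (1). By hypothesis, every linear equation that holds on the nonempty set $\mathcal F$ is a combination of (1) and $cx=c_0$. Hence the affine hull of $\mathcal F$ is $\{x\in D: cx=c_0\}$, and $\dim\mathcal F\ge\dim D-1\ge\dim\mathcal X_p^n-1$. Since $\mathcal F$ is a proper face, it is a facet. □

When checking the last hypothesis of Lemma 1, we are free to subtract a degree vector from $a$. The next lemma uses this freedom.

**Lemma 2.** *Let $V$ be partitioned into a nonempty set $S$ and a set $N$ with $|N|\ge2$. Suppose that $a\in\mathbb R^E$ satisfies*

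$$a_{iu}-a_{iv}=a_{ju}-a_{jv}\qquad\forall i,j\in S,\ \forall u,v\in N. \tag{2}$$

*Then, after a suitable degree vector is subtracted, $a$ vanishes on $\delta(S)$ and on at least one edge of $E(N)$.*

*Proof.* Fix $s\in S$, an edge $wz\in E(N)$ and a real number $t$. Set $\pi_u=a_{su}-t$ for $u\in N$, and $\pi_i=a_{iw}-a_{sw}+t$ for $i\in S$. By (2), we have $\pi_i+\pi_u=a_{iu}$ for all $i\in S$ and $u\in N$. Now choose $t$ so that $\pi_w+\pi_z=a_{sw}+a_{sz}-2t$ equals $a_{wz}$. □

## 4 Quasi-Hamiltonian Cycle Inequalities

The QHC inequality of a cycle $C$ is $x(C)\le|C|-p+\lfloor (n-|C|)/3\rfloor$. For $|C|=n-3p+4$ it becomes

$$x(C)\le|C|-2. \tag{3}$$

The smallest case of our result already shows the idea. Let $p=2$, $n=7$ and $C=(1,2,3,4,5)$. One tight solution consists of the cycles $(1,6,7,2)$ and $(3,4,5)$, and another of the cycles $(1,6,2)$ and $(3,4,5,7)$. Apart from edges between $\{1,\dots,5\}$ and $\{6,7\}$, they differ only in that the first contains the chord $\{3,5\}$ and the edge $\{6,7\}$. So once the coefficients on this cut have been cancelled, the coefficient of a chord is determined by that of an edge disjoint from $C$.

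We first recall why (3) is valid.

**Proposition 1** ([1]). *Let $p\ge2$, $n\ge3p$ and $|C|=n-3p+4$. Then (3) is valid for $\mathcal X_p^n$.*

*Proof.* If a solution contained $|C|-1$ edges of $C$, one of its cycles would pass through all vertices of $C$. Its other $p-1$ cycles would need at least $3p-3$ vertices, but only $3p-4$ vertices lie outside $C$. □

**Proposition 2.** *Let $p\ge2$ and $n\ge3p+1$. For every cycle $C$ of length $n-3p+4$, inequality (3) defines a facet of $\mathcal X_p^n$.*

*Proof.* Let $m=|C|\ge5$, let $S$ be the vertex set of $C$, and let $N=V\setminus S$. Thus $|N|=3(p-2)+2$. A *chord* is an edge of $E(S)\setminus C$.

Deleting two edges of $C$ leaves a path $P$ with ends $i,j$ and a path $Q$ with ends $k,\ell$. We allow $P$ to be a single vertex, in which case $i=j$. Take distinct $u,v\in N$, and let $T$ be a union of $p-2$ disjoint triangles covering $N\setminus\{u,v\}$. Define

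$$
\begin{aligned}
H_1&=(P\cup\{iu,uv,vj\})\ \cup\ (Q\cup\{k\ell\})\ \cup\ T &&\text{if $Q$ has at least 3 vertices},\\
H_2&=(P\cup\{iu,uj\})\ \cup\ (Q\cup\{kv,v\ell\})\ \cup\ T &&\text{if $P$ and $Q$ each have at least 2 vertices}.
\end{aligned}
$$

Each is a solution that meets $C$ exactly in $P\cup Q$, so each is tight.

If $P$ is a single edge $ij$, then $Q$ has $m-2\ge3$ vertices, so $H_1$ is defined and contains the 4-cycle $(i,u,v,j)$. Replacing this cycle by $(i,u,j,v)$ gives a solution that is not tight.

Let $a\in\mathbb R^E$ give the same weight to all tight solutions. By Lemma 1, it suffices to show that $a$ is a multiple of $\chi^C$ after a degree vector is subtracted.

*Step 1: the edges of $\delta(S)$.* Let $P$ be any edge $ij$ of $C$. Interchanging $u$ and $v$ in $H_1$, with $T$ fixed, gives another tight solution. Hence

$$a_{iu}+a_{jv}=a_{iv}+a_{ju}.$$

Thus $a_{iu}-a_{iv}$ does not change as $i$ moves along $C$, which is (2). By Lemma 2, we may assume that $a$ vanishes on $\delta(S)$ and on some edge of $E(N)$.

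*Step 2: the chords and the edges of $E(N)$.* Let $k\ell$ be any chord and $uv$ any edge of $E(N)$. Let $Q$ be a shortest path from $k$ to $\ell$ in $C$. It has at least $3$ vertices and at most $\lfloor m/2\rfloor+1\le m-2$. The other vertices of $C$ therefore form a path $P$ with at least $2$ vertices, and both $H_1$ and $H_2$ are defined.

Outside $\delta(S)$, the solution $H_2$ consists of $P\cup Q\cup T$, and $H_1$ consists of the same edges together with $uv$ and $k\ell$. Hence

$$0=a(H_1)-a(H_2)=a_{uv}+a_{k\ell}.$$

Since $a$ vanishes on some edge of $E(N)$, it vanishes on every chord. The same identity then shows that it vanishes on every edge of $E(N)$.

*Step 3: the edges of $C$.* Now $a$ vanishes outside $C$. Delete any two distinct edges $e,f$ of $C$. As $m\ge5$, one of the two remaining paths has at least $3$ vertices. Taking it as $Q$, we obtain a tight solution $H_1$ of weight $a(C)-a_e-a_f$. Thus $a_e+a_f$ is the same for all pairs of distinct edges of $C$. In particular, $a_e+a_g=a_f+a_g$ for any third edge $g$ of $C$. So $a$ is constant on $C$, and hence is a multiple of $\chi^C$. □

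Proposition 3 of [1] is the special case of Proposition 2 in which $p\ge3$, $n\ge3p+3$ and $|C|$ is odd.

## 5 Restricted Cut Constraints for $n=3p+1$

When $n=3p+1$, every solution consists of one 4-cycle and $p-1$ triangles. The *restricted cut constraints* of [1] are then

$$x(\delta(S))\ge2\qquad\forall S\subseteq V\text{ with }|S|\equiv2\pmod 3. \tag{4}$$

**Proposition 3** ([1]). *Let $p\ge2$ and $n=3p+1$. Then the inequalities (4) are valid for $\mathcal X_p^n$.*

*Proof.* Any set of cycles of a solution covers a number of vertices congruent to $0$ or $1$ modulo $3$. So some cycle has vertices on both sides of the cut, and it crosses the cut at least twice. □

The next result contains [1, Proposition 5], which is stated for $p\ge3$ and $|S|\ge5$.

**Proposition 4.** *Let $p\ge2$ and $n=3p+1$. Then every inequality (4) defines a facet of $\mathcal X_p^n$.*

*Proof.* Let $N=V\setminus S$, so that $|N|\equiv2\pmod3$ as well. Take distinct $i,j\in S$ and distinct $u,v\in N$, and cover each of $S\setminus\{i,j\}$ and $N\setminus\{u,v\}$ by disjoint triangles. Adding the 4-cycle $(i,u,v,j)$ or $(i,v,u,j)$ gives a tight solution. Adding $(i,u,j,v)$ gives a solution that is not tight.

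Let $a$ give the same weight to all tight solutions. Comparing the two tight solutions above gives (2). By Lemma 2, we may assume that $a$ vanishes on $\delta(S)$.

We claim that $a$ is constant on $E(S)$. This is trivial if $|S|=2$. Otherwise, take five distinct vertices $i,j,k,h,\ell\in S$ and two distinct vertices $u,v\in N$, and cover the rest of $S$ and the rest of $N$ by disjoint triangles. These triangles are completed to a tight solution by either of the following pairs of cycles:

$$(i,u,v,j)\text{ and }(k,h,\ell),\qquad\text{or}\qquad (i,u,v)\text{ and }(j,k,h,\ell).$$

Comparing the two solutions gives

$$a_{ij}=a_{jk}+a_{j\ell}-a_{k\ell}.$$

The right-hand side involves neither $i$ nor $h$, so interchanging these two vertices gives $a_{ij}=a_{hj}$. Thus adjacent edges of $E(S)$ have equal coefficients, which proves the claim.

Let $\alpha$ be the value of $a$ on $E(S)$. By symmetry, $a$ has a constant value $\beta$ on $E(N)$. Subtracting the degree vector with $\pi=\alpha/2$ on $S$ and $\pi=\beta/2$ on $N$ leaves $-\tfrac12(\alpha+\beta)\chi^{\delta(S)}$. Lemma 1, applied to $-x(\delta(S))\le-2$, completes the proof. □

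## 6 Conclusion

Both facet results of [1] follow from a few comparisons between tight solutions that share their remaining triangles. For the QHC inequalities on cycles of length $n-3p+4$, the argument covers all $p\ge2$ and $n\ge3p+1$, and shows that the parity assumption is unnecessary. We have not addressed the QHC inequalities on longer cycles or the case $n=3p$.
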